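# A Short Proof of the Convergence Rate of Distributed ADMM

Claude

*Autonomous unpublished manuscript*

**Abstract.** A network of $N$ agents minimizes a sum of private convex functions by the Alternating Direction Method of Multipliers (ADMM). Iutzeler, Bianchi, Ciblat and Hachem bounded the convergence rate by an explicit spectral radius $\alpha<1$, and asserted that, under a non-orthogonality condition, almost every initial value gives exactly this rate. We give a short, self-contained proof of the bound under the original assumptions. A single inequality yields both the convergence of the algorithm and $\alpha<1$. The almost-everywhere assertion is false as stated, already for two agents with Huber costs. We prove instead that the exceptional initial values have density zero at every equilibrium, and that they have measure zero under further hypotheses on the costs. The non-orthogonality condition is never needed.

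## I. Introduction

Each of $N>1$ agents holds a convex function $f_n:\mathbb R^K\to(-\infty,\infty]$, and together they wish to solve
$$\inf_{x\in\mathbb R^K}\ \sum_{n=1}^N f_n(x). \tag{1}$$
Building on Schizas *et al.* [2], Iutzeler *et al.* [1] studied a version of ADMM in which the agents communicate within overlapping clusters. Their main theorem [1, Th. 2] concerns a number $\alpha$ computed from the clusters, the step-size and the Hessians at the minimizer. It says that $\alpha<1$, that the error is at most $(\alpha+o(1))^k$, and that this rate is attained for almost every initial value when a non-orthogonality condition holds. The proof uses the general convergence theorem for ADMM and nine lemmas. It works out the eigenstructure of the iteration for quadratic costs, and then controls sums of perturbation terms for general costs.

This paper gives a simpler proof. The first two assertions are obtained exactly as stated. The third cannot be, because it is false in that generality. We give a counterexample, prove a corrected statement, and show that the hypotheses added in the correction cannot simply be deleted.

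Our method is to restrict the iteration to an invariant subspace on which each step strictly decreases the norm of the error. This takes one inequality, which holds for the true costs and for their quadratic model alike. For the true costs it gives global convergence, and for the model it gives $\alpha<1$. The rate then follows from Gelfand's spectral radius formula, and tightness from an invariant cone. We use no convergence theorem for ADMM, no diagonalization and no stable manifold theorem.

Several works have obtained related bounds. Shi *et al.* [3] prove global linear convergence for strongly convex costs with Lipschitz gradients. Liang *et al.* [4] linearize the Douglas–Rachford and ADMM iterations for partly smooth functions. Bastianello *et al.* [5] treat a relaxed distributed ADMM with strongly convex $C^2$ costs. Both [4] and [5] combine a separate convergence theorem with a spectral study of a matrix that may have the eigenvalue $1$. The closest idea to ours is in Aspelmeier *et al.* [6], who work on an invariant affine subspace where the fixed point is isolated, and obtain a rate from metric subregularity.

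The ingredients below are classical. The reduction of ADMM to one fixed-point iteration is its Douglas–Rachford interpretation [7], and our state variable is the one used in [8]. Lemma 2 is the usual firm nonexpansiveness computation [9] with its remainder retained, followed by a compactness argument in the manner of Edelstein [10]. Lemma 1 belongs to the theorems of Ostrowski and Perron [11, Sec. 10.1], [12]. The cone argument comes from the Hadamard–Perron theorem [13, Sec. 6.2], and pulling back a local null set is familiar from [14].

Section II fixes the setting and Section III states the result. Section IV contains the counterexamples. The proof is in Section V, and Section VI concludes.

## II. Assumptions and Algorithm

### A. Assumptions and notation

Let $A_1,\dots,A_L\subset\{1,\dots,N\}$ be the clusters, each with at least two members. The three assumptions are those of [1].

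**Assumption 1.** Each $f_n$ is proper, lower semicontinuous and convex.

**Assumption 2.** Problem (1) has a minimizer $x_\star$ at which every $f_n$ is twice differentiable, and $\sum_n\nabla^2f_n(x_\star)$ is positive definite.

**Assumption 3.** The clusters cover $\{1,\dots,N\}$, and the graph joining any two clusters that intersect is connected.

As in [1], "twice differentiable" means that the gradient exists near $x_\star$ and is differentiable at $x_\star$. The point $x_\star$ is a strict local minimizer of a convex function, so it is the only minimizer.

We write $^*$ for the transpose, $\operatorname{span}$ for the column space and $\mathbf r$ for the spectral radius. For $x=(x(1),\dots,x(N))\in\mathbb R^{NK}$, put $f(x)=\sum_n f_n(x(n))$. Let
$$\mathcal C=\{x: x(1)=\dots=x(N)\},\qquad \mathbf x_\star=(x_\star,\dots,x_\star).$$
With $T=\sum_\ell|A_\ell|$, define $M:\mathbb R^{NK}\to\mathbb R^{TK}$ by $Mx=\big((x(n))_{n\in A_\ell}\big)_{\ell=1}^L$. Let $P$ be the orthogonal projection of $\mathbb R^{TK}$ that replaces the $|A_\ell|$ vectors of each cluster by their average, and let $P_\perp=I-P$. The equation $P_\perp Mx=0$ says that $x$ is constant on each cluster. Assumption 3 therefore gives
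$$\ker M=\{0\},\qquad \ker(P_\perp M)=\mathcal C. \tag{2}$$

### B. The ADMM iterations

Fix $\rho>0$. From any initial value $(z_0,\lambda_0)\in\mathbb R^{TK}\times\mathbb R^{TK}$, the algorithm computes
$$
\begin{aligned}
x_{k+1}&=\operatorname*{argmin}_x\ f(x)+\langle\lambda_k,Mx\rangle+\tfrac\rho2\|Mx-z_k\|^2,\\
z_{k+1}&=P(Mx_{k+1}+\lambda_k/\rho),\\
\lambda_{k+1}&=\lambda_k+\rho(Mx_{k+1}-z_{k+1}).
\end{aligned}\tag{3}
$$
An *equilibrium* is a pair $(z_\star,\lambda_\star)$ with
$$z_\star=M\mathbf x_\star,\qquad P\lambda_\star=0,\qquad M^*\lambda_\star=-\nabla f(\mathbf x_\star). \tag{4}$$
Equilibria exist. Indeed, $\sum_n\nabla f_n(x_\star)=0$ means that $\nabla f(\mathbf x_\star)\in\mathcal C^\perp$, and $\mathcal C^\perp=\operatorname{span}(M^*P_\perp)$ by (2).

## III. Main Result

Set
$$\Phi=\nabla^2f(\mathbf x_\star),\qquad Q=\rho M(\Phi+\rho M^*M)^{-1}M^*,\qquad R=(I-P-Q)(I-2P).$$
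Let $\Pi$ be the orthogonal projection onto $V=\operatorname{span}(P+Q)$, and let
$$\alpha=\mathbf r\big((\Pi-P-Q)(I-2P)\big).$$
The rate of a sequence $(d_k)$ is $\tau(d_k)=\limsup_k\|d_k\|^{1/k}$. Its logarithm is the quantity used in [1]. A set has *density zero* at a point if the fraction of volume it occupies in a ball centered there tends to zero with the radius.

**Theorem 1.** *Under Assumptions 1 to 3:*

*i) $\alpha<1$, and $R$ has an eigenvalue of modulus $\alpha$.*

*ii) For every initial value, $\tau(x_k-\mathbf x_\star)\le\alpha$.*

*iii) The set $\mathcal E$ of initial values for which $\tau(x_k-\mathbf x_\star)\ne\alpha$ has density zero at every equilibrium. Moreover:*

- *a) If the $f_n$ are quadratic, then $\mathcal E$ lies in a proper affine subspace.*
- *b) If the $f_n$ are $C^2$ near $x_\star$, then every equilibrium has a neighborhood in which $\mathcal E$ has Lebesgue measure zero.*
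- *c) If the $f_n$ are $C^2$ on $\mathbb R^K$ and $\nabla^2f(x)$ is positive definite on $\ker(PM)$ for every $x$, then $\mathcal E$ has Lebesgue measure zero.*

The positivity condition in c) holds when all the Hessians are positive definite. It also holds for arbitrary convex $C^2$ costs when the clusters are the edges of a connected non-bipartite graph. In that case $PMx=0$ means that $x(n)=-x(m)$ along every edge, which forces $x=0$.

Items i) and ii) contain all of [1, Th. 2] except the following claim.

> $(\ast)$ Under Assumptions 1 to 3, $\mathcal E$ has measure zero whenever $\operatorname{span}((I-2P)M)$ is not orthogonal to the invariant subspace of $R$ for the eigenvalues of modulus $\alpha$.

We now show that $(\ast)$ is false.

## IV. Special Cases

In this section $N=2$ and $K=L=\rho=1$. Thus $M=I$ and $P=\frac12\mathbf 1\mathbf 1^*$, where $\mathbf 1=(1,1)$. The non-orthogonality condition in $(\ast)$ holds, since $(I-2P)M$ is invertible.

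### A. Costs with an affine piece

**Proposition 1.** *Let $f_1=f_2=h$, where $h$ is convex and differentiable on $\mathbb R$, with $h'(0)=0$ and $h''(0)=2$. Suppose that $h'$ equals a constant $c$ on a nonempty open interval $J$. Then $x_\star=0$ and $\alpha=2/3$. However, $\tau(x_k)\le1/3$ on the nonempty open set of initial values for which all entries of $z_0-\lambda_0-c\mathbf 1$ and of $z_0-2c\mathbf 1$ lie in $J$.*

*Proof.* We have $Q=\frac13I$, $\Pi=I$ and $R=\frac13P+\frac23P_\perp$, so $\alpha=2/3$. The $x$-update reads
$$x_{k+1}(n)+h'(x_{k+1}(n))=z_k(n)-\lambda_k(n).$$
If the entries of $z_k-\lambda_k-c\mathbf 1$ lie in $J$, then this vector is $x_{k+1}$, and so
$$z_{k+1}=Pz_k-c\mathbf 1,\qquad \lambda_{k+1}=P_\perp z_k.$$
This applies at $k=0$. It applies again at $k=1$, because $z_1-\lambda_1-c\mathbf 1=(P-P_\perp)z_0-2c\mathbf 1$ and $P-P_\perp$ swaps the two entries. Hence $\lambda_2=P_\perp z_1=0$ and $z_2=t_2\mathbf 1$ for some $t_2$.

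By induction, $\lambda_k=0$ and $x_k=z_k=t_k\mathbf 1$ for $k\ge3$, where $t_k+h'(t_k)=t_{k-1}$. Since $h'$ is continuous and has the sign of its argument, $t_k$ tends monotonically to $0$. Thus $t_{k-1}=(3+o(1))t_k$. ∎

Take the Huber function, $h(t)=t^2$ for $|t|\le1$ and $h(t)=2|t|-1$ otherwise, with $c=2$ and $J=(1,\infty)$. Then
$$\mathcal E\supset(5,\infty)^2\times(-\infty,2)^2,$$
which disproves $(\ast)$. Restricting the initial values to $\operatorname{span}P\times\ker P$ does not help, since this open set meets that subspace. For instance, $z_0=(6,8)$ and $\lambda_0=(1,-1)$ give the iterates
$$x_1=(3,7),\quad x_2=(4,2),\quad x_3=(1,1),\quad x_4=(\tfrac13,\tfrac13),\ \dots$$

The argument in [1, Sec. V-D] discards a null set of initial values and then moves the time origin forward. The state at the new origin may lie in the discarded set, and here this happens at $k=2$.

Two other choices of $h$ explain the hypotheses in Theorem 1-iii).

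- Let $h''$ be a nonnegative, smooth, compactly supported function with $h''(0)=2$. Then $h$ is $C^\infty$ and $\mathcal E$ has positive measure. So the positivity condition in c) cannot be removed.
- Let $h'$ be odd and continuous, with $h'(t)=2t$ for $t\ge1$ and for $t=1/j$, $j=1,2,\dots$ On each interval $[\frac1{j+1},\frac1j]$, let $h'$ be constant on the left half and affine on the right half. Then $h''(0)=2$, and $J$ and $c$ can be taken arbitrarily close to $0$. The open set of Proposition 1 contains $((t+2c)\mathbf 1,c\mathbf 1)$ for $t\in J$, so $\mathcal E$ has positive measure in every neighborhood of the equilibrium $(0,0)$. Thus even the local conclusion of b) fails under Assumptions 1 to 3 alone.

### B. A non-diagonalizable iteration

For $f_1(t)=t^2/2$ and $f_2=0$, one finds
$$Q=\begin{bmatrix}1/2&0\\0&1\end{bmatrix},\qquad R=\frac12\begin{bmatrix}1&0\\1&1\end{bmatrix}.$$
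So $R$ need not be diagonalizable, contrary to the last assertion of [1, Lemma 6]. The proof below is unaffected by Jordan blocks.

## V. Proof of Theorem 1

We first normalize the problem and write the algorithm as the iteration of one map $F$ on $V$. Lemma 2 then gives Items i) and ii). Only Item iii) requires a splitting of $V$.

### A. Preliminary results

Fix any equilibrium. Replace $(x_k,z_k,\lambda_k)$ by $(x_k-\mathbf x_\star,\ z_k-z_\star,\ (\lambda_k-\lambda_\star)/\rho)$, and replace $f$ by
$$x\mapsto\rho^{-1}\big(f(\mathbf x_\star+x)-f(\mathbf x_\star)-\langle\nabla f(\mathbf x_\star),x\rangle\big).$$
By (4), the new variables satisfy (3) with $\rho=1$. The matrix $Q$ and all hypotheses are unchanged. We may therefore assume that $\rho=1$, that $\mathbf x_\star$ and the chosen equilibrium are zero, and that
$$f\ge0=f(0),\qquad \partial f(0)=\{0\},\qquad f>0\ \text{ on }\ \mathcal C\setminus\{0\}. \tag{5}$$
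The last property expresses the uniqueness of $x_\star$. By Assumption 2, the *quadratic model* $\frac12x^*\Phi x$ also satisfies (5).

**Lemma 1.** *Let $\Lambda$ be a linear operator on a Euclidean space, and suppose that $d_{k+1}=\Lambda d_k+o(\|d_k\|)$ as $k\to\infty$. Then $\tau(d_k)\le\mathbf r(\Lambda)$. If $\Lambda$ is invertible and no $d_k$ is zero, then also $\tau(d_k)\ge1/\mathbf r(\Lambda^{-1})$.*

*Proof.* By induction, $d_{k+m}=\Lambda^md_k+o(\|d_k\|)$ for each fixed $m$. Hence $\|d_{k+m}\|\le(\|\Lambda^m\|+o(1))\|d_k\|$, and so $\tau(d_k)\le\|\Lambda^m\|^{1/m}$. In the second case we also have $\|d_{k+m}\|\ge(\|\Lambda^{-m}\|^{-1}-o(1))\|d_k\|$, and so $\tau(d_k)\ge\|\Lambda^{-m}\|^{-1/m}$. Let $m\to\infty$ and use Gelfand's formula $\|\Lambda^m\|^{1/m}\to\mathbf r(\Lambda)$, applied to $\Lambda$ and to $\Lambda^{-1}$. ∎

### B. The iteration operator

For $s\in\mathbb R^{TK}$, define
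$$X(s)=\operatorname*{argmin}_x\ f(x)+\tfrac12\|Mx-s\|^2,\qquad F(s)=PMX(s)+P_\perp\big(s-MX(s)\big).$$
Since $M$ is injective, $X(s)$ exists and is the unique solution $x$ of
$$M^*(s-Mx)\in\partial f(x). \tag{6}$$
With $s_k=z_k-\lambda_k$, the iterations (3) give
$$x_{k+1}=X(s_k),\qquad s_{k+1}=(P-P_\perp)\big(MX(s_k)+\lambda_k\big). \tag{7}$$
For $k\ge1$ we have $P_\perp z_k=P\lambda_k=0$. Hence $\lambda_k=-P_\perp s_k$ and $s_{k+1}=F(s_k)$.

*Linearization.* By (6) and the monotonicity of $\partial f$, we have $\|MX(s)-MX(s')\|\le\|s-s'\|$. So $X$ and $F$ are Lipschitz, and both vanish at $0$. As $s\to0$, relation (6) therefore reads $(\Phi+M^*M)X(s)=M^*s+o(\|s\|)$. Thus $MX(s)=Qs+o(\|s\|)$, and
$$F(s)=Bs+o(\|s\|),\qquad\text{where } B=PQ+P_\perp(I-Q)=R^*. \tag{8}$$
For the quadratic model the remainders vanish, so $B$ is the map $F$ of that model.

*Restriction to $V$.* The matrices $P$ and $Q$ are positive semidefinite, and $\ker Q=\ker M^*$. Hence
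$$V^\perp=\ker P\cap\ker M^*,\qquad V=\operatorname{span}P+\operatorname{span}M.$$
It follows from the definitions that $F(s)-s\in V$ for every $s$, and that
$$X(s+w)=X(s),\qquad F(s+w)=F(s)+w\qquad(w\in V^\perp).$$
In particular, $F$ maps $V$ into $V$ and is the identity on $V^\perp$, and the same is true of $B$. The vectors $e_k=\Pi s_k\in V$ satisfy
$$e_{k+1}=F(e_k),\qquad x_{k+1}=X(e_k)\qquad(k\ge1). \tag{9}$$

### C. The upper bound

**Lemma 2.** *If $f$ satisfies (5), then $\|F(s)\|<\|s\|$ for every nonzero $s\in V$. Consequently $F^k(s)\to0$ for every $s\in V$.*

*Proof.* Put $x=X(s)$, $a=Mx$ and $b=s-a$, so that $F(s)=Pa+P_\perp b$. By (6) and convexity, $\langle a,b\rangle=\langle x,M^*b\rangle\ge f(x)$. Expanding $\|a+b\|^2$ gives
$$\|s\|^2-\|F(s)\|^2\ \ge\ \|P_\perp a\|^2+\|Pb\|^2+2f(x). \tag{10}$$
The three terms on the right are nonnegative. Suppose that all of them vanish. Then $x\in\mathcal C$ by (2), and so $x=0$ by (5). Hence $b=s$, which gives $Ps=0$ and $M^*s\in\partial f(0)=\{0\}$. Thus $s\in V\cap V^\perp=\{0\}$.

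For the second claim, the norms $\|F^k(s)\|$ decrease to a limit $\ell$. Any cluster point $\bar s\in V$ of the orbit satisfies $\|F(\bar s)\|=\ell=\|\bar s\|$, so $\ell=0$. ∎

*Proof of Item i).* Since $(I-\Pi)P=0$, the matrix defining $\alpha$ equals $R-(I-\Pi)$. Its transpose acts as $B$ on $V$ and as zero on $V^\perp$. Therefore
$$\alpha=\mathbf r(B|_V),$$
and $R=B^*$ has an eigenvalue of this modulus. Apply Lemma 2 to the quadratic model. The unit sphere of $V$ is compact, so $\alpha\le\|B|_V\|<1$. ∎

*Proof of Item ii).* Apply Lemma 2 to $f$ itself. It gives $e_k\to0$, so $e_{k+1}=Be_k+o(\|e_k\|)$ by (8). Since $x_{k+1}=X(e_k)=O(\|e_k\|)$, Lemma 1 yields $\tau(x_k)\le\tau(e_k)\le\alpha$. ∎

### D. Tightness

If $\alpha=0$, then $\mathcal E$ is empty by Item ii). Assume that $\alpha>0$, and consider the Borel set
$$Z=\{e\in V:\ \tau(F^k(e))<\alpha\}.$$

We first relate $\mathcal E$ to $Z$. By (9), $Pe_{k+1}=PMx_{k+1}$ and $P_\perp(e_k-e_{k+1})=P_\perp Mx_{k+1}$. Since $e_k\to0$, summation gives
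$$e_k=PMx_k+\sum_{j>k}P_\perp Mx_j\qquad(k\ge2).$$
As $\tau(x_k)<1$, this implies $\tau(e_k)\le\tau(x_k)$. The two rates are thus always equal, which is why no non-orthogonality condition is needed. Writing $\Psi(z_0,\lambda_0)=(s_0,s_1)$, we obtain
$$\mathcal E=\Psi^{-1}\big(\mathbb R^{TK}\times(Z+V^\perp)\big). \tag{11}$$
By (7), $\Psi$ is a Lipschitz map fixing $0$. It has the Lipschitz inverse
$$\lambda_0=(P-P_\perp)s_1-MX(s_0),\qquad z_0=s_0+\lambda_0.$$
Measure zero and density zero are preserved by bi-Lipschitz maps and by products with a Euclidean space. It therefore suffices to study $Z$ inside $V$.

Write $V=V_1\oplus V_2$, where $V_1\neq\{0\}$ is the real invariant subspace of $B|_V$ for the eigenvalues of modulus $\alpha$, and $V_2$ is the one for the remaining eigenvalues. For $\varepsilon>0$, define the cone
$$\Gamma_\varepsilon=\{u+v:\ u\in V_1,\ v\in V_2,\ \|u\|>\varepsilon\|v\|\}.$$

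**Lemma 3.** *For each $\varepsilon>0$, there is an open ball $\Omega\subset V$ centered at $0$ with the following property. If $e,e'\in Z\cap\Omega$, and either $e'=0$ or $F$ is $C^1$ near $0$, then $e-e'\notin\Gamma_\varepsilon$.*

*Proof.* By Gelfand's formula, there are an integer $m\ge1$ and numbers $p>q\ge0$ such that $\|B^mu\|\ge p\|u\|$ on $V_1$ and $\|B^mv\|\le q\|v\|$ on $V_2$. For $d=u+v\in\Gamma_\varepsilon$, we have
$$\|B^mu\|-\varepsilon\|B^mv\|\ge(p-q)\|u\|,\qquad \|d\|\le(1+1/\varepsilon)\|u\|. \tag{12}$$
The function $u+v\mapsto\|u\|-\varepsilon\|v\|$ is Lipschitz. Hence there is $\delta>0$ such that, for $d'\in V$,
$$d\in\Gamma_\varepsilon\ \text{ and }\ \|d'-B^md\|\le\delta\|d\|\quad\Longrightarrow\quad d'\in\Gamma_\varepsilon. \tag{13}$$

Let $G=F^m$. In either case of the statement, (8) and the chain rule give
$$G(e)-G(e')=B^m(e-e')+o(\|e-e'\|)\qquad\text{as } e,e'\to0.$$
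Choose $\Omega$ so small that this remainder has norm at most $\delta\|e-e'\|$ there. By Lemma 2, orbits starting in $\Omega$ stay in $\Omega$ and tend to $0$.

Suppose that $e-e'\in\Gamma_\varepsilon$. By (13), every difference $d_k=G^k(e)-G^k(e')$ lies in $\Gamma_\varepsilon$. Its component $u_k$ in $V_1$ is then nonzero, and $\|d_k\|=O(\|u_k\|)$ by (12). Consequently $u_{k+1}=B^mu_k+o(\|u_k\|)$, and Lemma 1 on $V_1$ gives $\tau(u_k)\ge\alpha^m$. But $e,e'\in Z$ implies $\tau(u_k)\le\tau(d_k)<\alpha^m$, a contradiction. ∎

*Proof of Item iii).* By Lemma 3 with $e'=0$, the set $Z$ is contained in $V\setminus\Gamma_\varepsilon$ near $0$. As $\varepsilon\downarrow0$, these cones decrease to the proper subspace $V_2$. The fraction of a ball centered at $0$ that they occupy is independent of the radius and tends to zero. So $Z$ has density zero at $0$. By (11), $\mathcal E$ has density zero at the chosen equilibrium, which was arbitrary.

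*a)* For quadratic costs, $F$ and $\Psi$ are linear. Then $Z$ and $\mathcal E$ are linear subspaces in the normalized variables. They are proper, because they have density zero.

*b)* Wherever $f$ is $C^2$ near $X(s)$, the inverse function theorem applied to (6) shows that $X$ and $F$ are $C^1$ near $s$. In particular, $F$ is $C^1$ near $0$. By Lemma 3 with $\varepsilon=1$, the set $Z\cap\Omega$ meets each translate of $V_1$ in at most one point. It has measure zero by Fubini's theorem, and (11) gives the claim.

*c)* Now $F$ is $C^1$ everywhere. Let
$$W=\operatorname{span}P\cap\ker M^*\subset V,\qquad U=V\cap W^\perp.$$
For $w\in W$, we have $F(s+w)=F(s)$ and $\langle F(s),w\rangle=\langle MX(s),w\rangle=0$. Hence $F(U)\subset U$ and $Z=(Z\cap U)+W$.

We claim that $F|_U$ is a local diffeomorphism. Let $s,y\in U$ and $\xi=X'(s)y$. Differentiating (6) and the definition of $F$ gives
$$\nabla^2f(X(s))\,\xi=M^*(y-M\xi),\qquad F'(s)y=PM\xi+P_\perp(y-M\xi).$$
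If $F'(s)y=0$, then $M\xi\in\ker P$ and $y-M\xi\in\operatorname{span}P$. Therefore
$$\xi^*\nabla^2f(X(s))\,\xi=\langle M\xi,\ y-M\xi\rangle=0.$$
The hypothesis forces $\xi=0$. Then $y\in W\cap U=\{0\}$, which proves the claim.

By b) and Fubini's theorem, there is a ball $\Omega'\subset U$ centered at $0$ such that $Z\cap\Omega'$ has measure zero in $U$. By Lemma 2 and the invariance of $Z$,
$$Z\cap U\subset\bigcup_{k\ge0}(F|_U)^{-k}(Z\cap\Omega').$$
The preimage of a null set under a $C^1$ local diffeomorphism is null. So $Z\cap U$ is null in $U$, and $Z$ is null in $V$. By (11), $\mathcal E$ has measure zero. ∎

## VI. Conclusion

The rate bound of [1] follows from inequality (10), used once for the costs and once for their quadratic model. Under the original assumptions, the rate $\alpha$ is exact outside a set that has density zero at every equilibrium. This set can have positive measure, because an affine piece of the costs can send an open set of initial values onto a faster trajectory. It has measure zero for quadratic costs, and for $C^2$ costs whose Hessians are positive definite on $\ker(PM)$.

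## References

[1] F. Iutzeler, P. Bianchi, Ph. Ciblat, and W. Hachem, "Explicit convergence rate of a distributed alternating direction method of multipliers," *IEEE Trans. Automat. Control*, vol. 61, no. 4, pp. 892–904, 2016. All statements and numbers cited here refer to the revised preprint, arXiv:1312.1085.

[2] I. D. Schizas, A. Ribeiro, and G. B. Giannakis, "Consensus in ad hoc WSNs with noisy links, Part I: Distributed estimation of deterministic signals," *IEEE Trans. Signal Process.*, vol. 56, 2008.

[3] W. Shi, Q. Ling, K. Yuan, G. Wu, and W. Yin, "On the linear convergence of the ADMM in decentralized consensus optimization," *IEEE Trans. Signal Process.*, vol. 62, no. 7, 2014.

[4] J. Liang, J. Fadili, and G. Peyré, "Local convergence properties of Douglas–Rachford and ADMM," arXiv:1606.02116, 2016.

[5] N. Bastianello, R. Carli, L. Schenato, and M. Todescato, "Asynchronous distributed optimization over lossy networks via relaxed ADMM: Stability and linear convergence," arXiv:1901.09252, 2019.

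[6] T. Aspelmeier, C. Charitha, and D. R. Luke, "Local linear convergence of the ADMM/Douglas–Rachford algorithms without strong convexity and application to statistical imaging," arXiv:1508.04468, 2015.

[7] J. Eckstein and D. P. Bertsekas, "On the Douglas–Rachford splitting method and the proximal point algorithm for maximal monotone operators," *Math. Program.*, vol. 55, 1992.

[8] G. França and J. Bento, "How is distributed ADMM affected by network topology?" arXiv:1710.00889, 2017.

[9] P.-L. Lions and B. Mercier, "Splitting algorithms for the sum of two nonlinear operators," *SIAM J. Numer. Anal.*, vol. 16, 1979.

[10] M. Edelstein, "On fixed and periodic points under contractive mappings," *J. London Math. Soc.*, vol. 37, 1962.

[11] J. M. Ortega and W. C. Rheinboldt, *Iterative Solution of Nonlinear Equations in Several Variables*, Academic Press, 1970.

[12] M. Pituk, "More on Poincaré's and Perron's theorems for difference equations," *J. Difference Equ. Appl.*, vol. 8, 2002.

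[13] A. Katok and B. Hasselblatt, *Introduction to the Modern Theory of Dynamical Systems*, Cambridge University Press, 1995.

[14] J. D. Lee, M. Simchowitz, M. I. Jordan, and B. Recht, "Gradient descent only converges to minimizers," in *Proc. Conference on Learning Theory*, 2016.
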